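# A Short Proof of Ba's Characterization of Globally Robust Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with finitely many actions compares two models, each with finitely many parameters and positive outcome densities. She switches between them when the Bayes factor exceeds a threshold $\alpha>1$. Ba (2022) shows that a model is globally robust in this setting if and only if it admits a p-absorbing self-confirming equilibrium. This paper gives a short proof of that theorem under the original assumptions, including forward-looking agents and mixed equilibria. Both sides of the equivalence turn out to say that, for some prior and optimal policy, the likelihood ratio of the model to the truth has a positive limit with positive probability. The proof needs no law of large numbers and never has to keep beliefs near an equilibrium.

**Keywords:** model switching, Bayes factor, self-confirming equilibrium, likelihood ratio martingale

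# 1 Introduction

A decision maker with a wrong model need not be blind to alternatives. She may keep a rival in view and adopt it once it explains her observations much better. Which models survive this scrutiny?

Ba (2022) answers the question for an agent who acts optimally under her current model and switches when the Bayes factor of the rival exceeds $\alpha>1$. Action and parameter sets are finite, and outcome densities are positive. A model is *globally robust* if a single prior and optimal policy give it a positive chance of being kept in the long run against each rival. Ba's main result, Theorem 1 of that paper, equates global robustness with the existence of a *p-absorbing self-confirming equilibrium*. This is a self-confirming equilibrium whose support eventually contains, with positive probability, all the actions of an agent who never questions the model.

Sufficiency is the delicate direction. Absorption may be unlikely, and a rival may be tailored to the very outcomes that lead to it. Ba therefore constructs a prior at which, with probability close to one, actions always stay in the equilibrium support and beliefs always stay near the best-fitting parameters. That event is then intersected with one on which the rival does not fit too well. For necessity, Ba proves that the posteriors of both models converge and applies a strong law of large numbers to log-likelihood ratios.

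I replace these steps with the study of one quantity. Let $Z_t$ be the likelihood ratio of the model to the truth for an agent who never switches. Let $v(\pi)=\mathbb E Z_\infty$ be its expected limit when her prior is $\pi$. If some rival forces a switch almost surely, optional stopping gives $v(\pi)\le 1/\alpha$. When the model is not globally robust, this bound holds at every full-support prior, and hence at every posterior $\pi_t$. Therefore

$$
\mathbb E[Z_\infty\mid\mathcal F_t]\le Z_t\,v(\pi_t)\le Z_t/\alpha .
$$

Letting $t\to\infty$ gives $Z_\infty\le Z_\infty/\alpha$, so $Z_\infty=0$. But on paths absorbed by a self-confirming equilibrium, some parameter eventually predicts every outcome distribution correctly, so $Z_\infty>0$. This proves sufficiency. Necessity follows by taking the truth as the rival and reading off an equilibrium from a path with $Z_\infty>0$.

The argument does not say where beliefs go under the successful prior or how likely absorption is, and it has no constants to tune. It uses three textbook facts about martingales and none of Ba's lemmas. A few more lines recover Ba's results on unconstrained local robustness and on global robustness against $K<\alpha$ rivals.

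After a discussion of earlier work, Sections 2 and 3 recall the framework and the equilibrium concept. Section 4 states the characterization, Section 5 treats several rivals, and Section 6 concludes. Appendix A proves two auxiliary lemmas, and Appendix B proves the results.

## Related Literature

The framework and the theorem are due to Ba (2022), who builds on Fudenberg and Levine (1993) and Esponda and Pouzo (2016). Ba's proof is the only earlier one I know. Its construction of a prior with nearly certain absorption (Lemma 3 there) is retained as Lemma 7 in the online appendix of the later journal version (Ba, 2025). I have not been able to consult the main text of that version, so my step-by-step comparison is with the 2022 text.

I borrow from that lemma the ideas of restarting the agent at a posterior and taking a supremum over priors. The contribution here is to apply them to $v$. Unlike an absorption probability, $v$ can be compared directly with any rival, and it serves both directions of the theorem.

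The individual tools are classical. The stopping argument is the one behind the inequality of Ville (1939). The passage to the limit in $\mathbb E[Z_\infty\mid\mathcal F_t]$ is the mechanism behind merging of opinions (Blackwell and Dubins, 1962), which Kalai and Lehrer (1993) connect to equilibrium play. A non-vanishing Bayes factor also underlies the stability notion of Gagnon-Bartsch, Rabin, and Schwartzstein (2020).

I claim no novelty for the two auxiliary lemmas, and prove them to keep the paper self-contained. Lemma 2 is the square-root argument of Kakutani (1948), whose criterion was extended to dependent data by Kabanov, Liptser, and Shiryaev (1977). Frick, Iijima, and Ishii (2023) use related powers of likelihood ratios in misspecified learning. Lemma 3 is the familiar fact that the motive to experiment disappears in the limit (Easley and Kiefer, 1988).

# 2 Framework

The assumptions and definitions are those of Ba (2022) and are maintained throughout.

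## 2.1 Objective Environment

At each date $t=0,1,\dots$, an agent picks $a_t$ from a finite set $\mathcal A$, sees an outcome $y_t\in\mathcal Y$, and earns $u(a_t,y_t)$. The set $\mathcal Y$ is a Euclidean space or a compact subset of one. Her discount factor is $\delta\in[0,1)$. The true distribution of the outcome of action $a$ is $Q^*(\cdot|a)$.

**Assumption 1.** *Each $Q^*(\cdot|a)$ has a positive density $q^*(\cdot|a)$ with respect to a common measure $\nu$, and $u(a,\cdot)$ is integrable under it.*

All agents are placed on one probability space. It carries independent draws $y_{a,t}\sim Q^*(\cdot|a)$, and an agent who plays $a_t$ sees $y_t=y_{a_t,t}$. The draws dated before $t$ generate $\mathcal F_t$.

## 2.2 Subjective Models

A model $\theta$ specifies a parameter set $\Omega^\theta$ and an outcome distribution $Q^\theta(\cdot|a,\omega)$ for each action $a$ and parameter $\omega$.

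**Assumption 2.** *(i) $\Omega^\theta$ is a finite subset of a Euclidean space. For every $a$ and $\omega$: (ii) $Q^\theta(\cdot|a,\omega)$ has a positive $\nu$-density $q^\theta(\cdot|a,\omega)$; (iii) $u(a,\cdot)$ is integrable under it; (iv) $|\ln(q^*(\cdot|a)/q^\theta(\cdot|a,\omega))|$ is bounded $Q^*(\cdot|a)$-almost surely by a function in $L^2(\nu)$.*

Write $\Theta$ for the class of these models. It contains the one-parameter model $\theta^*$ whose prediction is $Q^*$. Part (iv) is kept only so that $\Theta$ is the same class as in Ba (2022); no estimate below uses it. Call $\omega$ *correct at* $a$ if $Q^\theta(\cdot|a,\omega)=Q^*(\cdot|a)$.

## 2.3 The Switcher's Problem

Fix a model $\theta$ and a belief $\pi\in\Delta\Omega^\theta$. Let $\bar u(a,\pi)$ be the expected one-period payoff of $a$, and let $B(a,y,\pi)$ be the posterior after $(a,y)$. Since densities are positive, $B(a,y,\cdot)$ is continuous and preserves full support. For a bounded Borel function $f$ on $\Delta\Omega^\theta$, put

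$$
J_f(a,\pi)=\bar u(a,\pi)+\delta\sum_{\omega}\pi(\omega)\int f\big(B(a,y,\pi)\big)\,q^\theta(y|a,\omega)\,\nu(dy). \tag{1}
$$

The Bellman operator $f\mapsto\max_a J_f(a,\cdot)$ is a contraction in the supremum norm, and its fixed point is the value function $U$. Action $a$ is *optimal at* $\pi$ if $J_U(a,\pi)=U(\pi)$. An *optimal policy* is a Borel map that assigns an optimal action to each belief.

A *dogmatic modeler* starts from a full-support prior $\pi_0$ and always applies an optimal policy to her posterior $\pi_t$.

A *switcher* has an initial model $\theta$ and a competing model $\theta^c$, each with a full-support prior and an optimal policy. The likelihood of $\theta$ at date $t$ is

$$
l_t^\theta=\sum_\omega\pi_0(\omega)\prod_{s<t}q^\theta(y_s|a_s,\omega),
$$

and that of any other model is defined in the same way. Fix $\alpha>1$. The switcher's model choice starts at $m_0=\theta$. At each date $t\ge1$, she moves to the other model exactly when its likelihood exceeds $\alpha\, l_t^{m_{t-1}}$. She then applies the policy of $m_t$ to its posterior given the whole history. Below, $\pi_t$ always denotes the posterior within $\theta$.

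## 2.4 Persistence of Models

Let $C_t$ be the event that the agent uses $\theta$ at every date from $t$ on. For a dogmatic modeler, this event is certain.

**Definition 1.** Given priors and policies, $\theta$ *persists against* $\theta^c$ if $m_t$ converges to $\theta$ with positive probability. Equivalently, $\mathbb P(C_T)>0$ for some $T$.

# 3 Self-Confirming Equilibria

**Definition 2.** A mixed action $\sigma\in\Delta\mathcal A$ is a *self-confirming equilibrium* (SCE) under $\theta$ if there is a belief $\mu\in\Delta\Omega^\theta$ such that, for every $a\in\operatorname{supp}\sigma$, the action $a$ maximizes $\bar u(\cdot,\mu)$ and every $\omega\in\operatorname{supp}\mu$ is correct at $a$.

Ba states this as a refinement of Berk-Nash equilibrium, which asks that the parameters in $\operatorname{supp}\mu$ minimize the $\sigma$-weighted Kullback-Leibler divergence. That requirement holds automatically, since their divergence is zero.

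**Definition 3.** An SCE $\sigma$ is *p-absorbing* if there are a full-support prior, an optimal policy, and a date $T$ such that the dogmatic modeler's actions after $T$ all lie in $\operatorname{supp}\sigma$ with positive probability.

Let $R$ be the random set of actions played infinitely often. Since $\mathcal A$ is finite, $R$ is nonempty and play is eventually confined to it. Thus $\sigma$ is p-absorbing exactly when $\mathbb P(R\subseteq\operatorname{supp}\sigma)>0$ for some dogmatic modeler.

# 4 Robustness

## 4.1 Global Robustness

**Definition 4.** A model $\theta$ is *globally robust* if it has a full-support prior and an optimal policy with which it persists against every $\theta^c\in\Theta$, whatever full-support prior and optimal policy $\theta^c$ is given.

Along the history of either kind of agent, define

$$
Z_t^\omega=\prod_{s<t}\frac{q^\theta(y_s|a_s,\omega)}{q^*(y_s|a_s)},\qquad
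Z_t=\frac{l_t^\theta}{l_t^{\theta^*}}=\sum_\omega\pi_0(\omega)Z_t^\omega .
$$

Bayes' rule then reads

$$
\pi_t(\omega)=\pi_0(\omega)Z_t^\omega/Z_t. \tag{2}
$$

The date-$s$ factor of $Z_t^\omega$ has mean one given $\mathcal F_s$. Hence $Z^\omega_t$ and $Z_t$ are positive martingales starting at one, and they converge almost surely to integrable limits $Z_\infty^\omega$ and $Z_\infty$.

Given an optimal policy, define the *limit fit* of a full-support prior $\pi$ by

$$
v(\pi)=\mathbb E Z_\infty\in[0,1],\qquad\text{computed for the dogmatic modeler with prior }\pi .
$$

Because the policy is Borel, $\liminf_t Z_t$ is jointly measurable in the prior and the draws. So $v$ is Borel.

For either kind of agent, the limit fit satisfies the *restart inequality*

$$
\mathbb E\big[Z_\infty\mathbf 1_{C_t}\mid\mathcal F_t\big]\le Z_t\,v(\pi_t). \tag{3}
$$

To see this, start a new dogmatic modeler at date $t$, with prior $\pi_t$ and the same policy, and let $\tilde Z_\infty$ be her limiting ratio. Her draws are independent of $\mathcal F_t$, so $\mathbb E[\tilde Z_\infty\mid\mathcal F_t]=v(\pi_t)$. On $C_t$, she takes the same actions as the original agent, and (2) gives $Z_\infty=Z_t\tilde Z_\infty$. Thus $Z_\infty\mathbf 1_{C_t}\le Z_t\tilde Z_\infty$, which yields (3).

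The next lemma is the key step.

**Lemma 1.** *Fix $\theta\in\Theta$ and an optimal policy.*

*(a) If $v(\pi)>1/\alpha$, then a switcher with prior $\pi$ has a positive probability of never switching, whatever the competing model, its prior, and its policy.*

*(b) The supremum of $v$ over full-support priors is either $0$ or $1$.*

Part (a) holds because no rival's likelihood ratio to the truth can have expectation above one, even at a stopping time. Part (b) comes from letting $t\to\infty$ in (3). Together, they turn any positive limit fit, however small, into global robustness.

**Theorem 1.** *Under Assumptions 1 and 2, for any $\alpha>1$, $\delta\in[0,1)$, and $\theta\in\Theta$, the following are equivalent:*

*(i) $\theta$ is globally robust;*

*(ii) $v(\pi)>0$ for some full-support prior $\pi$ and some optimal policy;*

*(iii) $\theta$ admits a p-absorbing SCE.*

The equivalence of (i) and (iii) is Theorem 1 of Ba (2022). The link between (ii) and (iii) is that $Z_\infty^\omega$ is positive exactly when $\omega$ is correct at every action in $R$. On a path with $Z_\infty>0$, formula (2) shows that beliefs converge and that only such parameters survive. The actions in $R$ then teach the agent nothing in the limit, so they must maximize her current payoff.

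**Example 1** (A single action)**.** With one action, $Z_\infty^\omega$ equals one if $\omega$ is correct and zero otherwise. Hence $Z_\infty=v(\pi)$ is the prior mass of the correct parameters. If this mass is below $1/\alpha$, a switcher facing $\theta^*$ eventually adopts $\theta^*$ for good. The constant in Lemma 1(a) therefore cannot be lowered.

## 4.2 Unconstrained Local Robustness

Each parameter determines a profile of outcome distributions, one for each action. The distance between two profiles is the largest Prokhorov distance across actions. Two models are compared by the Hausdorff distance between their sets of profiles. Two priors are compared by the Prokhorov distance between the distributions they induce on profiles.

A model is *unconstrained locally robust* if, for some $\epsilon>0$, Definition 4 holds when the competing model and its prior must lie within $\epsilon$ of $\theta$ and its prior.

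**Corollary 1** (Ba, 2022, Theorem 3)**.** *Under the assumptions of Theorem 1, unconstrained local robustness is equivalent to (i)–(iii).*

Only the choice of rival in the step from (i) to (ii) changes. Following Ba, the truth is replaced by a model that moves each prediction slightly toward it.

# 5 Multiple Competing Models

Now let the agent hold up to $K\ge1$ competing models. She moves to a model of highest likelihood when that likelihood exceeds $\alpha$ times the likelihood of her current model. Global robustness requires one prior and policy with which $\theta$ persists against every such collection.

**Corollary 2** (Ba, 2022, Theorem 6, part 1)**.** *Under the assumptions of Theorem 1, if $\alpha>K$, then $\theta$ is globally robust against up to $K$ competing models if and only if it admits a p-absorbing SCE.*

The bound $1/\alpha$ in Lemma 1(a) becomes $K/\alpha$, which is still below one.

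# 6 Concluding Remarks

The proof separates the two ingredients of Ba's theorem. The equivalence of (i) and (ii) is statistical: it uses only that the policy depends on the history through the posterior. The equivalence of (ii) and (iii) involves no rival and no threshold, and it is the only place where optimality matters. The threshold affects which priors work, but by Lemma 1(b) it does not affect whether one exists.

# A Auxiliary Lemmas

The paper uses three standard facts (see Williams, 1991, Chapters 10, 11, and 14).

- *Martingale convergence.* A nonnegative martingale $X_t$ converges almost surely to an integrable limit $X_\infty$.
- *Optional stopping.* For such a martingale and an almost surely finite stopping time $\tau$, we have $\mathbb EX_\infty\le\mathbb EX_\tau\le\mathbb EX_0$. Both inequalities come from Fatou's lemma: the first through $\mathbb E[X_\infty\mid\mathcal F_t]\le X_t$, and the second through $\mathbb EX_{\tau\wedge t}=\mathbb EX_0$.
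- *Lévy's upward theorem.* If $X$ is integrable and measurable with respect to $\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb E[X\mid\mathcal F_t]\to X$ almost surely.

**Lemma 2.** *Almost surely, for every $\omega\in\Omega^\theta$, we have $Z_\infty^\omega>0$ if and only if $\omega$ is correct at every action in $R$.*

*Proof.* If $\omega$ is correct at every action in $R$, then, outside a null set, all but finitely many factors of $Z^\omega_\infty$ equal one. The remaining factors are positive.

For the converse, let $\rho(a)=\int\sqrt{q^\theta(y|a,\omega)\,q^*(y|a)}\,\nu(dy)>0$. By the Cauchy–Schwarz inequality, $\rho(a)\le1$, with equality only if $\omega$ is correct at $a$. The process

$$
\sqrt{Z_t^\omega}\Big/\prod_{s<t}\rho(a_s)
$$

is a nonnegative martingale, so it has a finite limit almost surely. If $\omega$ is not correct at some action in $R$, the denominator tends to zero. Then so does the numerator. $\square$

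**Lemma 3.** *Suppose that $a$ is optimal at each belief in a sequence converging to $\mu$, and that every $\omega\in\operatorname{supp}\mu$ is correct at $a$. Then $a$ maximizes $\bar u(\cdot,\mu)$.*

*Proof.* Consider the continuous functions $f$ that satisfy $f\ge\bar u(b,\cdot)/(1-\delta)$ for all $b\in\mathcal A$. They form a nonempty closed set in the supremum norm. For such an $f$, each $J_f(b,\cdot)$ is continuous by bounded convergence. Moreover, $J_f(b,\cdot)\ge\bar u(b,\cdot)/(1-\delta)$ by (1), because $\bar u(b,\cdot)$ is linear and posteriors average to the prior. The Bellman operator thus preserves this set, so $U$ belongs to it.

By continuity, $U(\mu)=J_U(a,\mu)$. Playing $a$ almost surely leaves the belief $\mu$ unchanged, so $U(\mu)=\bar u(a,\mu)+\delta U(\mu)$. Hence $\bar u(a,\mu)=(1-\delta)U(\mu)\ge\bar u(b,\mu)$ for every $b$. $\square$

# B Proofs of Results

## B.1 Proof of Theorem 1

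*Proof of Lemma 1.* (a) Along the history of the dogmatic modeler with prior $\pi$, let $W_t=l_t^{\theta^c}/l_t^{\theta^*}$. Like $Z_t$, this is a positive martingale starting at one. Put $\tau=\inf\{t:W_t>\alpha Z_t\}$. The switcher has the same history until her first switch, so $\tau$ is the date of that switch. If $\tau$ were almost surely finite, optional stopping would give

$$
v(\pi)=\mathbb EZ_\infty\le\mathbb EZ_\tau\le\frac{\mathbb EW_\tau}{\alpha}\le\frac1\alpha , \tag{4}
$$

contrary to the hypothesis.

(b) Suppose that the supremum $\bar v\le1$ is positive. Take a dogmatic modeler with $v(\pi_0)>0$. Her posteriors have full support, so (3) gives $\mathbb E[Z_\infty\mid\mathcal F_t]\le\bar vZ_t$. By Lévy's theorem, $Z_\infty\le\bar vZ_\infty$ almost surely. Since $0<Z_\infty<\infty$ with positive probability, $\bar v=1$. $\square$

*Proof of Theorem 1.*

**(i) ⇒ (ii).** Take $\theta^c=\theta^*$ and choose $T$ with $\mathbb P(C_T)>0$. On $C_T$ there is no switch after $T$, so $Z_t\ge1/\alpha$ for all $t>T$. By (3),

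$$
0<\mathbb E[Z_\infty\mathbf 1_{C_T}]\le\mathbb E[Z_T\,v(\pi_T)]. \tag{5}
$$

Thus $v$ is positive at some realization of $\pi_T$, and that belief has full support.

**(ii) ⇒ (i).** Lemma 1(b) gives a full-support prior with $v(\pi)>1/\alpha$. By Lemma 1(a), $\theta$ persists at this prior against every competing model.

**(iii) ⇒ (ii).** Let $\sigma$ be a p-absorbing SCE with belief $\mu$, and pick $\omega\in\operatorname{supp}\mu$. For some dogmatic modeler, the event $R\subseteq\operatorname{supp}\sigma$ has positive probability. Almost surely on this event, Lemma 2 gives $Z_\infty\ge\pi_0(\omega)Z_\infty^\omega>0$. Hence $v(\pi_0)>0$.

**(ii) ⇒ (iii).** Take a dogmatic modeler with $v(\pi_0)>0$. Since $\mathcal A$ is finite, there is a set $S$ with $\mathbb P(Z_\infty>0,\ R=S)>0$. Fix a path in this event on which every $Z_t^\omega$ has a finite limit and the conclusion of Lemma 2 holds. By (2), $\pi_t$ converges on this path to the belief

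$$
\mu(\omega)=\pi_0(\omega)Z_\infty^\omega/Z_\infty .
$$

By Lemma 2, every $\omega\in\operatorname{supp}\mu$ is correct at every $a\in S$. Each $a\in S$ is optimal at $\pi_t$ for infinitely many $t$, so it maximizes $\bar u(\cdot,\mu)$ by Lemma 3. The uniform distribution on $S$ is therefore an SCE. It is p-absorbing because $\mathbb P(R=S)>0$. $\square$

## B.2 Proof of Corollary 1

Global robustness implies local robustness by definition. Conversely, suppose that $\theta$ is unconstrained locally robust at prior $\pi_0$ with radius $\epsilon$, which may be taken below one. Give $\theta^c$ the same parameters and prior, and the densities $(1-\epsilon)q^\theta+\epsilon q^*$.

These densities lie pointwise between $q^\theta$ and $q^*$, so $\theta^c\in\Theta$. Each prediction moves by at most $\epsilon$ in total variation, and hence in Prokhorov distance. Pairing each parameter with itself shows that the two models, and the two priors, are within $\epsilon$. Thus $\mathbb P(C_T)>0$ for some $T$.

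Let $W_t=l_t^{\theta^c}/l_t^{\theta^*}$ along the switcher's history. Concavity of the logarithm gives $(1-\epsilon)r+\epsilon\ge r^{1-\epsilon}$ for $r>0$. (As I recall, later drafts of Ba's paper also use concavity at this step.) Applying this inequality to each factor yields

$$
W_t\ge\sum_\omega\pi_0(\omega)(Z_t^\omega)^{1-\epsilon}\ge Z_t\Big(\max_\omega Z_t^\omega\Big)^{-\epsilon}.
$$

On $C_T$ we have $W_t\le\alpha Z_t$ for all $t>T$, so $\max_\omega Z_t^\omega\ge\alpha^{-1/\epsilon}$. Since $\pi_0$ has full support, $Z_\infty>0$ almost surely on $C_T$. Inequality (5) now gives (ii). $\square$

## B.3 Proof of Corollary 2

A single competing model is allowed, so necessity follows from Theorem 1.

For sufficiency, Theorem 1 and Lemma 1(b) give an optimal policy and a full-support prior with $v(\pi)>K/\alpha$. In the proof of Lemma 1(a), let $W_t$ be the sum of the competing models' likelihood ratios to the truth. This is a positive martingale with $W_0\le K$, and no switch occurs before $\tau=\inf\{t:W_t>\alpha Z_t\}$. If $\tau$ were almost surely finite, the argument in (4) would give $v(\pi)\le K/\alpha$. So with positive probability the agent never switches. $\square$
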